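\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\hf}{\frac{1}{2}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\Cbar}{\overline{C}}
\newcommand{\RN}{R_{\mathrm{NNC}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newtheorem{theo}{Theorem}

\begin{document}

\title{On the Gap of Noisy Network Coding in a Gaussian Relay Chain
with Correlated Relay Noises: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noisy network coding approximates the capacity of Gaussian relay
networks with independent noises to within a constant. Zhou and Yu
showed that this can fail in a four-node chain whose two relay noises
are correlated with each other but not with the destination noise.
With Gaussian inputs and quantizers, the gap to the cut-set bound is
unbounded over such chains, yet decoding at the second relay reduces
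it to half a bit. This paper gives a simpler proof of their result.
Adding two cut constraints shows that the noisy-network-coding rate is
at most the average of the capacities of the first and last hops. The
argument needs no covariance calculation and applies to all inputs and
quantizers. The half-bit rate is derived from the point-to-point
Gaussian coding theorem and a ratio of two volumes, without any
network coding theorem.
\end{abstract}

\section{Introduction}

Quantization at the relays, which goes back to Cover and El Gamal
\cite{CE}, is nearly optimal in Gaussian networks with independent
noises. Avestimehr, Diggavi, and Tse \cite{ADT} proved that
quantize-map-and-forward approaches the cut-set bound to within a gap
that does not depend on the channel gains. Lim, Kim, El Gamal, and
Chung \cite{NNC} obtained such a gap for multisource multicast by
noisy network coding.

Correlated noises behave differently. For the three-node channel,
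Zhang, Jiang, Goldsmith, and Cui \cite{ZJGC} evaluated the classic
relaying strategies, and Zhou and Yu \cite{ZY3} kept the gap constant
by adapting the quantization level to the correlation. More recently,
Guo, Draper, and Yu \cite{GDY} reached the capacity of the primitive
relay channel with perfectly correlated noises using a scalar
quantizer. The subject of this paper is the result of Zhou and Yu
\cite{ZY} on a four-node chain in which only the two relay noises are
correlated. It has two parts. First, for suitably scaled gains, noisy
network coding with Gaussian inputs and quantizers falls arbitrarily
far below the cut-set bound as the correlation tends to $\pm1$.
Second, for all gains, quantizing at the first relay and decoding at
the second loses at most half a bit.

The proof of the first part in \cite{ZY} evaluates three cut rates by
Gaussian covariance calculations, and then examines how two
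quantization levels must behave in the limit. This paper shows that
none of these rates has to be evaluated. Whatever the correlation
contributes to the first cut is subtracted at the last cut, so the
quantizers disappear when the two constraints are added. The Gaussian
restriction on the inputs and quantizers disappears with them.

The proof of the second part in \cite{ZY} rests on the
noisy-network-coding theorem. Here the same rate is obtained from three
ordinary channel codes and one quantizer, without joint typicality or
joint decoding across blocks. The tools for this step are known. The
matching argument is the uniform case of the Poisson matching lemma of
Li and Anantharam \cite{LA}, with labels as in their proof of the
Wyner--Ziv theorem. It is related to the sampling protocol of Braverman
and Rao \cite{BR}, and Liu and Li \cite{LiuLi} have derived general
compress-and-forward bounds by Poisson methods. The use of a random
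radius to make the quantization error Gaussian follows Wilson
\cite{Wilson} and Ling and Li \cite{LingLi}. The cases needed here
take a few lines and are proved below. A closely related half-bit
result, for two hops with interference known at the destination, was
obtained with nested lattices by Song and Devroye \cite{SD}.

\section{Channel Model}

A source with input $X$ reaches a destination with output $Y_3$ through
two causal relays. Relay $i$ observes $Y_i$ and transmits $X_i$, where
\[
Y_1=h_1X+Z_1,\quad Y_2=h_2X_1+Z_2,\quad Y_3=h_3X_2+Z_3 .
\]
Each input has average power at most one. The noises are jointly
Gaussian with zero means and unit variances, and are i.i.d.\ over time.
Throughout the paper, as in the result of \cite{ZY}, $Z_3$ is
independent of $(Z_1,Z_2)$. Let $\rho=\mathbb{E}[Z_1Z_2]$ and
$\sigma^2=1-\rho^2$. We take $|\rho|<1$; the endpoints are treated
after Theorem~\ref{thm:half}. Then
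\begin{equation}\label{eq:clean}
Y_1-\rho Z_2=h_1X+N,
\end{equation}
where $N=Z_1-\rho Z_2\sim\mathcal{N}(0,\sigma^2)$ is independent of
$(Z_2,Z_3)$.

Logarithms are to base two, and $\psi(s)=\hf\log(1+s)$. The only
achievability theorem used is Shannon's \cite[Ch.~9]{CT}: on a
Gaussian channel with gain $h$ and noise variance $v$, at any rate
below $\psi(h^2/v)$, there are length-$n$ codes whose codewords have
squared norm at most $n$ and whose maximal error probability tends to
zero as $n\to\infty$.

\section{Suboptimality of Noisy Network Coding}

The cut-set upper bound \cite[Sec.~15.10]{CT} on the capacity of the
chain is
\begin{equation}\label{eq:cutset}
\Cbar=\min\{\psi(h_1^2/\sigma^2),\ \psi(h_2^2),\ \psi(h_3^2)\}.
\end{equation}
Indeed, by (\ref{eq:clean}) and the independence of $Z_3$, the cuts
$\cS_1=\{X\}$, $\cS_2=\{X,X_1\}$, and $\cS_3=\{X,X_1,X_2\}$ have values
$I(X;h_1X+N|X_1X_2)$, $I(X_1;Y_2|X_2)$, and $I(X_2;Y_3)$. Independent
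standard Gaussian inputs maximize all three, and give the remaining
cut $\{X,X_2\}$ a value of at least $\psi(h_3^2)$.

The noisy-network-coding rate of \cite{NNC} is
$\RN=\sup\min_{\cS}R(\cS)$, where $\cS$ runs over the four cuts and
\begin{align*}
R(\cS)={}&I(X(\cS);\hat Y(\cS^c)Y_3|X(\cS^c)Q)\\
&-I(Y(\cS);\hat Y(\cS)|XX_1X_2\hat Y(\cS^c)Y_3Q).
\end{align*}
The supremum is over a time-sharing variable $Q$, inputs that are
independent given $Q$ and meet the power constraints, and quantizers
$p(\hat y_i|y_i,x_i,q)$, $i=1,2$. None of these is required to be
Gaussian.

\begin{theo}\label{thm:gap}
If $Z_3$ is independent of $(Z_1,Z_2)$, then
\begin{equation}\label{eq:average}
\RN\le\hf\left[\psi(h_1^2)+\psi(h_3^2)\right].
\end{equation}
In particular, if $h_1\ne0$ is fixed and
$h_2^2=h_3^2=h_1^2/(1-\rho^2)$, then as $\rho^2\to1$,
\begin{equation}\label{eq:gap}
\Cbar-\RN\ge\frac14\log\frac{1+h_1^2/(1-\rho^2)}{1+h_1^2}\to\infty .
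\end{equation}
\end{theo}

\begin{proof}
Let $V=(Q,X_1,X_2,Y_3)$, and let $J=I(Y_1Y_2;\hat Y_1\hat Y_2|XV)$ be
the term subtracted at the last cut, so that
\[
R(\cS_3)\le\psi(h_3^2)-J.
\]
We may assume that $J$ is finite. Given $Q$, the input $X$ is
independent of $(V,\hat Y_2)$, and $(X,Y_1)$ is independent of $V$.
Data processing and the chain rule therefore give
\begin{align*}
R(\cS_1)&=I(X;\hat Y_1\hat Y_2|V)\le I(X;Y_1\hat Y_2|V)\\
&\le I(X;Y_1|V)+I(XY_1;\hat Y_2|V)\\
&=I(X;Y_1|Q)+I(Y_1;\hat Y_2|XV)\\
&\le\psi(h_1^2)+J.
\end{align*}
Adding the two bounds proves (\ref{eq:average}). For the stated gains
$\Cbar=\psi(h_3^2)$, and (\ref{eq:gap}) follows.
\end{proof}

\section{A Concatenated Scheme Within Half a Bit}

The loss in (\ref{eq:gap}) is avoided if the second relay decodes. The
scheme of \cite{ZY} uses noisy network coding on the first three nodes,
with independent standard Gaussian inputs and $\hat Y_1=Y_1+\hat Z$ for
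an independent $\hat Z\sim\mathcal{N}(0,\q)$, and uses
decode-and-forward on the last hop. Its rate is the least of
$I(X;\hat Y_1Y_2|X_1)$, $I(XX_1;Y_2)-I(Y_1;\hat Y_1|XX_1Y_2)$, and
$\psi(h_3^2)$. By (\ref{eq:clean}), the first two quantities equal
$I(X;h_1X+N+\hat Z)$ and $\psi(h_2^2)-I(N;N+\hat Z)$. The rate is thus
\[
R_{\q}=\min\Big\{\psi\Big(\frac{h_1^2}{\sigma^2+\q}\Big),\
\psi(h_2^2)-\psi\Big(\frac{\sigma^2}{\q}\Big),\ \psi(h_3^2)\Big\}.
\]

\begin{theo}\label{thm:half}
Let $Z_3$ be independent of $(Z_1,Z_2)$, let $|\rho|<1$, and let the
gains be arbitrary.
\begin{enumerate}
\item[(a)] $\Cbar-R_{\q}\le\hf$ for $\q=1-\rho^2$, and the inequality
is strict for slightly larger $\q$.
\item[(b)] For every $\q>0$, all rates $0<R<R_{\q}$ are achievable by
quantizing at the first relay and decoding at the second.
\end{enumerate}
\end{theo}

\begin{proof}[Proof of (a)]
Compare $R_{\sigma^2}$ with (\ref{eq:cutset}) term by term, using
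$\psi(s)-\psi(s/2)<\hf$ and $\psi(1)=\hf$. A small increase of $\q$
keeps the first difference below $\hf$ and lowers the second.
\end{proof}

Part (b) is what \cite{ZY} takes from the noisy-network-coding theorem,
and a reader who grants that theorem may stop here. The following
argument removes the need for it. Boldface denotes a block of $n$
symbols, $|\cdot|$ denotes volume, and integer rounding of code sizes
is suppressed.

\begin{proof}[Proof of (b)]
Since $R+\psi(\sigma^2/\q)<\psi(h_2^2)$, we can choose
$\epsilon\in(0,\q)$ and $r$ with
\begin{equation}\label{eq:r}
R+\hf\log\frac{\sigma^2+\q+\epsilon}{\q-\epsilon}<r<\psi(h_2^2).
\end{equation}
Take three codes from Shannon's theorem: a code $\{\mathbf{x}(m)\}$ of
rate $R$ for gain $h_1$ and noise variance $\sigma^2+\q$, a code of
rate $r$ for the second hop, and a code of rate $R$ for the third hop.

In block $k$, the source sends $\mathbf{x}(m)$ for a new message $m$.
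Relay~1 maps its observation $\bY_1$ to one of $2^{nr}$ labels, which
it sends in block $k+1$. In every block, relay~2 decodes the codeword
of relay~1 and subtracts it. This succeeds with probability tending to
one, because the codeword is independent of the current noise. After
block $k+1$, relay~2 thus holds both the label and the noise $\bZ_2$
of block $k$. We show that these suffice to find $m$, which relay~2
then forwards in block $k+2$.

\emph{Quantization.} The density of $\mathcal{N}(0,\q I_n)$ is the
integral of the indicators of its superlevel sets, which are centered
balls. Hence there is a random radius $T$ such that a uniform point of
the centered ball of radius $T$ has law $\mathcal{N}(0,\q I_n)$. Before
transmission, draw $T$ and, independently, a codebook shared by the
relays: points arrive in $\mathbb{R}^n$ as a Poisson process, at unit
rate per unit volume, and each carries an independent uniform label.

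Let $A$ be the ball of radius $T$ about $\bY_1$. Relay~1 takes the
first point $\hat\bY_1$ to arrive in $A$ and sends its label. Given
$T$, the message, and the noises, this point is uniform on $A$. So
$\hat\bZ=\hat\bY_1-\bY_1$ is $\mathcal{N}(0,\q I_n)$ and independent
of the message and the noises, and by (\ref{eq:clean}),
\begin{equation}\label{eq:awgn}
\hat\bY_1-\rho\bZ_2=h_1\mathbf{x}(m)+\mathbf{N}+\hat\bZ .
\end{equation}
This is the channel for which $\{\mathbf{x}(m)\}$ was chosen. It is
therefore enough for relay~2 to identify $\hat\bY_1$.

\emph{Matching.} Let $B$ be the union of the $2^{nR}$ balls of radius
$\sqrt{n(\sigma^2+\q+\epsilon)}$ about the points
$h_1\mathbf{x}(m')+\rho\bZ_2$. Relay~2 takes the first point to arrive
in $B$ with the received label. By (\ref{eq:awgn}) and the law of large
numbers, with probability tending to one, $\hat\bY_1\in B$ and
$T^2\ge\|\hat\bZ\|^2\ge n(\q-\epsilon)$. A mistake then requires a
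point with the same label to arrive in $B\setminus A$ before
$\hat\bY_1$.

Condition on $(A,B)$, which is independent of the codebook. The first
arrival time in $A$ has mean $1/|A|$, and the labeled arrivals outside
$A$ are independent of those inside. Whenever $T^2\ge n(\q-\epsilon)$,
the expected number of offending points is thus at most
\[
2^{-nr}\frac{|B|}{|A|}\le
2^{n(R-r)}\left(\frac{\sigma^2+\q+\epsilon}{\q-\epsilon}\right)^{n/2},
\]
which tends to zero by (\ref{eq:r}).

Now send a fixed number $L$ of messages in $L+2$ blocks, with idle
nodes sending a fixed codeword. By the union bound, the total error
probability tends to zero as $n\to\infty$. For each $n$, some fixed
choice of $T$ and the codebook does at least as well as the average.
Every transmitted codeword meets the power constraint, and the rate
$RL/(L+2)$ approaches $R$ as $L$ grows.
\end{proof}

The proof of (b) also applies when $|\rho|=1$, with $N=0$. If
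$h_1\ne0$, letting $\q\to0$ then attains the cut-set bound
$\min\{\psi(h_2^2),\psi(h_3^2)\}$. If $h_1=0$, the cut-set bound is
zero.

As a numerical example, take $h_1^2=100$, $1-\rho^2=10^{-4}$, and
$h_2^2=h_3^2=10^6$, so that $\Cbar\approx9.97$ bits. The concatenated
scheme achieves more than $9.46$ bits, whereas (\ref{eq:average}) keeps
$\RN$ below $6.65$ bits.

\section{Conclusion}

This paper reproves the result of Zhou and Yu for the four-node
Gaussian chain in which only the relay noises are correlated. The
unbounded gap of the noisy-network-coding rate comes from a single term
that enters the bounds on two cuts with opposite signs, so no choice of
inputs, quantizers, or time sharing removes it. The half-bit gap of the
concatenated scheme needs only point-to-point codes and a volume
comparison: quantizing at level $1-\rho^2$ doubles the residual noise
variance, which multiplies the volume of a noise ball by $2^{n/2}$.

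\end{document}
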